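# Stable phase retrieval via Kerr diversity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether varying only the strength of a Kerr nonlinearity can make phase retrieval well posed. A periodic wave in $d\ge2$ transverse dimensions crosses $N$ homogeneous cubic Schrödinger media with arbitrary distinct Kerr coefficients, and one intensity image is taken behind each. For all but a discrete set of propagation lengths, we prove that $N>d/2+1$ images determine a generic wave up to a constant phase and a tilt. With $N\ge d+2$ images, the recovery is Lipschitz stable in $L^2$, without smallness or support assumptions. The number $d+2$ is sharp. In contrast, finitely many images behind homogeneous linear media give Lipschitz stability at no wave.

## 1 Introduction

Phase retrieval methods rely on some form of diversity in the measurements. Cheng, Ren and Soedjak [5] obtain it by sending the wave through several media. They recover the phase from $d+2$ suitably inhomogeneous refractive profiles, using two derivatives of the intensity in the propagation direction at the incidence plane. They remark that the Kerr coefficient is of no help, because it does not couple to the phase in these derivatives. Their simulations also suggest that a single plane suffices when enough media are used, and they note that a theory for this is missing.

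Experiments, however, have retrieved phases by changing only the strength of a nonlinearity [10, 11]. The aim of this work is to identify what such a change can do that homogeneous linear propagation cannot.

On $\mathbb T^d=\mathbb R^d/2\pi\mathbb Z^d$, consider the Gross–Pitaevskii model of [5] with constant coefficients:
$$
i\partial_zu_m+\Delta u_m+\beta_m|u_m|^2u_m=0\quad\text{in }(0,L]\times\mathbb T^d,\qquad u_m(0)=f,\qquad 1\le m\le N. \tag{1}
$$
Coefficients of one sign can be realized in a single medium by changing the power of the beam. We take $F=e^{iL\Delta}f$ as the unknown, which changes no Sobolev norm. The data are
$$
\mathcal I(F)=\big(|u_m(L,\cdot)|^2\big)_{m=1}^N .
$$

Write $e_k(x)=e^{ik\cdot x}$ for $k\in\mathbb Z^d$. The Galilean transform
$$
u\mapsto e^{i\theta-i|k|^2(z-L)}e_k(x)\,u(z,x-2(z-L)k)
$$
shows that $\mathcal I(e^{i\theta}e_kF)=\mathcal I(F)$. Thus a constant phase and a tilt about the exit plane are invisible. With $\|\cdot\|$ the $L^2$ norm, we therefore measure errors by
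$$
\rho(F,G)=\inf_{\theta\in\mathbb R,\ k\in\mathbb Z^d}\|F-e^{i\theta}e_kG\| .
$$

**Stable phase retrieval problem:** How many Kerr coefficients, if any number, are needed for the estimate
$$
\rho(F,G)\le C\,\|\mathcal I(F)-\mathcal I(G)\|\ ? \tag{2}
$$

For generic waves the answer is exactly $d+2$. We prove uniqueness for $N>d/2+1$ (Theorem 3.1) and the estimate (2) for $N\ge d+2$ (Theorem 4.1). In neither result does $G$ have to be close to $F$. For $N\le d+1$, the estimate fails on an open set of waves (Proposition A.1). For homogeneous linear media it fails at every wave, however many images are taken (Proposition A.2). In the physical case $d=2$, three images give generic uniqueness, and four are necessary and sufficient for generic stability.

The mechanism is that fine detail riding on a wave acquires a different nonlinear phase from the wave itself, an effect known as weak-wave retardation [6]. For example, a high-frequency perturbation $P$ of $F=1$ changes the $m$-th image by approximately $2\operatorname{Re}(e^{i\beta_mL}P)$. The wave serves as its own phase-shifted reference beam. For a general wave, detail that travels along a rational direction also interacts with the wave at leading order. These resonances are the main difficulty for stability, and they are also our source of uniqueness.

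Several recent results are related. Pineau, Ramos and Taylor [13] prove uniqueness for linear and cubic Schrödinger equations on $\mathbb R$ from a whole interval of planes, and show that it fails for the free equation on $\mathbb R^d$, $d\ge2$. Fang and Hou [8] show that finitely many free-space planes never determine all of $L^2(\mathbb R)$. Maretzke and Hohage [12] prove Lipschitz stability for linearized Fresnel imaging under a support constraint. Frames in infinite dimensions never give uniform stability [4], whereas Liehr, Omer, Pineau and Taylor [9] construct three unitary operators that do. Their theorem covers every state, but their operators are built for this purpose and are not given as propagators of media. To our knowledge, no earlier theorem gives uniqueness or Lipschitz stability from finitely many Kerr images.

We use several known ideas: the phase renormalization of [3], the averaging of potentials over resonant sublattices [1], the rectangular resonances of the cubic equation [7], paralinearization [2], and the method of limit operators [14]. The versions we need are proved below.

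Section 2 describes the propagation of fine detail. Section 3 proves uniqueness, and Section 4 proves stability. Section 5 contains concluding remarks, and Appendix A the instability results.

## 2 Propagating fine detail through Kerr media

**Technical assumptions:** Throughout the paper,

- $d\ge2$, and $s>d/2+1$ is an integer;
- $\beta_1,\dots,\beta_N$ are distinct real numbers;
- $L>0$ and $L\notin\frac\pi2\mathbb Z$. This section uses only $L\notin\pi\mathbb Z$.

All tori carry normalized measure. Let $\mathcal A$ be the Wiener algebra, with norm $\sum_k|\hat P(k)|$. We have $H^{s-1}\subset\mathcal A$ and $H^s\subset C^1$. Derivatives with respect to $F$ are real-linear.

Multiplying $u_m$ by $e^{-2i\beta_m\|f\|^2z}$ does not change the data. From now on $u_m$ therefore solves
$$
i\partial_zu_m+\Delta u_m+\beta_m(|u_m|^2-2\|f\|^2)u_m=0,\qquad u_m(0)=f. \tag{3}
$$
We write $U_m=\Phi_m(F)=u_m(L)$. The map $\Phi_m$ is injective. It commutes with translations, with $x\mapsto-x$, and with multiplication by $e^{i\theta}e_k$.

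Let $\mathcal O$ be the set of $F\in H^s$ for which all $N$ solutions exist on $[0,L]$, and put
$$
K_R=\{F\in\mathcal O:\ \|u_m(z)\|_{H^s}\le R\text{ for all }m,z\}.
$$
A property is *generic* if it holds on a countable intersection of open dense sets.

We use the standard local theory in the algebras $H^\sigma$, $\sigma>d/2$ (see [15, Chapter 3]). Mass is conserved and higher regularity persists. The existence set is open in $H^\sigma$, and on it the map $F\mapsto u_m\in C([0,L];H^\sigma)$ is smooth. For $0\le r\le\sigma$, the derivative $\Phi_m'(F)$ is bounded on $H^r$ and depends smoothly on $F\in H^\sigma$ in operator norm. By the Arzelà–Ascoli theorem, $K_R$ is compact in $H^{s-1}$.

We say that $F$ is *in general position* if $0$ is a regular value of the map $x\mapsto(U_m(x)-U_1(x))_{m\ge2}$ and of all the maps
$$
\Theta_J(x,\theta)=\big(\operatorname{Re}(e^{-i\theta}U_m(x))\big)_{m\in J},\qquad\emptyset\ne J\subset\{1,\dots,N\}.
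$$
Let $Z_J$ be the set of $x$ at which the numbers $U_m(x)$, $m\in J$, fail to span $\mathbb C$ over $\mathbb R$. General position has two consequences:

- **(G1)** $Z_J$ is the projection of a compact $C^1$ manifold of dimension $d+1-|J|$. It is empty if $|J|\ge d+2$.
- **(G2)** If $N>d/2+1$, then $\sum_m|U_m-U_1|^2>0$ everywhere.

Fix $a\in\mathbb Z^d\setminus\{0\}$. For use in Appendix A, we also consider the subspace
$$
\Sigma=\{F\in H^s:F(x)=-e_a(x)F(-x)\},
$$
which is the closed span of the functions $e_n-e_{a-n}$.

**Theorem 2.1.** *(i) For generic $F\in\mathcal O$, and also for generic $F\in\mathcal O\cap\Sigma$, the map*
$$
H^s\ni P\mapsto\big(\Phi_m'(F)P(x),\ \nabla\Phi_m'(F)P(x)\big)_{m=1}^N\in(\mathbb C\times\mathbb C^d)^N
$$
*is onto for every $x$.*

*(ii) The waves in general position form an open dense subset of $\mathcal O$.*

To prove the theorem, we first compute $\Phi'_m(F)$ at high frequency. A *lattice* will mean the intersection $\Lambda$ of $\mathbb Z^d$ with a linear subspace of $\mathbb R^d$. For $\Lambda\ne\mathbb Z^d$, a sequence $k_\nu\in\mathbb Z^d$ is *$\Lambda$-resonant* if
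$$
k_\nu\perp\Lambda\qquad\text{and}\qquad|k_\nu\cdot n|\to\infty\quad\text{for all }n\in\mathbb Z^d\setminus\Lambda .
$$
An example is $k_\nu=\sum_{j\ge1}\nu^jb_j$, where the $b_j$ are integer vectors forming a basis of $\Lambda^\perp$. The limiting direction can thus be any rational direction in $\Lambda^\perp$.

Put $S(z)=e^{i(z-L)\Delta}$ and $E_n(z)=S(z)^{-1}e_nS(z)$, so that
$$
E_n(z)e_k=e^{i(z-L)(|n|^2+2k\cdot n)}e_{k+n}. \tag{4}
$$
Let $V_m=2\beta_m(|u_m|^2-\|f\|^2)$, and let $V_m^\Lambda$ be its part with frequencies in $\Lambda$. Define
$$
\partial_zW_m^\Lambda(z)=i\sum_{n\in\Lambda}\hat V_m(z,n)E_n(z)W_m^\Lambda(z),\qquad W_m^\Lambda(0)=I,\qquad W^\Lambda_m:=W^\Lambda_m(L). \tag{5}
$$
These operators are unitary on $L^2$ and couple only frequencies that differ by an element of $\Lambda$. Since $V_m$ has mean zero, $W_m^{\{0\}}=I$.

**Lemma 2.2.** *Let $k_\nu$ be $\Lambda$-resonant, let $Q\in H^s$, and let $p_\nu$ be the derivative of $u_m$ with respect to $F$ in the direction $e_{k_\nu}Q$. Then*
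$$
S(z)^{-1}p_\nu(z)=e_{k_\nu}\big(W_m^\Lambda(z)Q+r_\nu^+\big)+e_{-k_\nu}r_\nu^-+r_\nu^0,
$$
*where $r_\nu^\pm,r_\nu^0\to0$ in $C([0,L];H^s)$.*

*Proof.* We use the following averaging principle. Let $B_\nu(z)$ and $B(z)$ be uniformly bounded, strongly continuous families of operators such that $\int_0^z(B_\nu-B)\to0$ strongly for each $z$. Then the solutions of $P_\nu'=B_\nu P_\nu$ converge uniformly to the solution of $P'=BP$ with the same initial value. Indeed,
$$
P_\nu-P=\int_0^zB_\nu(P_\nu-P)+\int_0^z(B_\nu-B)P .
$$
The last term tends to zero uniformly, as one sees by approximating $P$ with step functions. Gronwall's inequality gives the claim.

Dropping the indices $m$ and $\nu$, the linearization of (3) is
$$
i\partial_zp+\Delta p+Vp+\beta u^2\bar p=4\beta\operatorname{Re}\langle e_kQ,F\rangle\,u .
$$
The source contributes $-4i\beta z\operatorname{Re}\langle e_kQ,F\rangle u$, which tends to zero and gives $r^0$. The remaining part is $S(e_kP_++e_{-k}P_-)$, where $(P_+,P_-)(0)=(Q,0)$ and
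$$
P_\pm'=ie_{\mp k}S^{-1}\Big(VS(e_{\pm k}P_\pm)+\beta u^2\,\overline{S(e_{\mp k}P_\mp)}\Big).
$$
The operators $e_{\mp k}Se_{\pm k}$ are unimodular Fourier multipliers. The generator of this system is therefore bounded on $H^s\times H^s$, uniformly in $k$.

By (4), the first term is $i\sum_n\hat V(z,n)e^{\pm2i(z-L)k\cdot n}E_n(z)P_\pm$. The second couples the modes $l$ and $l'$ with coefficient
$$
i\beta\,\widehat{u^2}(z,l+l')\,e^{i(z-L)(|l'\pm k|^2+|l\mp k|^2)}.
$$
By the Riemann–Lebesgue lemma and dominated convergence, only the summands with $n\in\Lambda$ in the first term survive integration in $z$. The averaging principle finishes the proof. ∎

Next we show that the operators $W_m^\Lambda$ generically distinguish the media. Fix two non-parallel unit vectors $\omega_1,\omega_2$, each with rationally independent coordinates. For $j\in\mathbb Z$ and $n\in\mathbb Z^d$, set
$$
\mu_m(j)=2i\beta_m\int_0^L\overline{\hat u_m(z,0)}\,e^{2ij(z-L)}dz,
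$$
$$
\gamma_{m,n}(z)=2\beta_m\Big(\overline{\hat u_m(z,0)}\,e^{-i(z-L)|n|^2}-\hat u_m(z,a)\,e^{i(z-L)|n-a|^2}\Big).
$$
We call $F$ *rich* if the following conditions hold.

- **(R1)** The vector $(1,\dots,1)$ and the vectors $(\mu_m(j))_m$, $j\in\mathbb Z$, span $\mathbb C^N$.
- **(R2)** For each $\omega\in\{\omega_1,\omega_2\}$ there are primitive vectors $n_q\in\mathbb Z^d$ and positive numbers $\epsilon_q\to0$ such that $n_q/|n_q|\to\omega$ and
$$
\max_{m,z}\big\|\epsilon_q^{-1}V_m^{\mathbb Zn_q}(z)-2\operatorname{Re}(\gamma_{m,n_q}(z)e_{n_q})\big\|_{\mathcal A}\to0 .
$$

Any integer sequence whose directions tend to $\omega$ is $\{0\}$-resonant and eventually leaves each proper rational subspace.

**Lemma 2.3.** *Richness is generic in $\mathcal O$ and in $\mathcal O\cap\Sigma$.*

*Proof.* Condition (R1) is open. Consider trigonometric polynomials with
$$
\int(|f|^2-2\|f\|^2)^rf\,dx\ne0,\qquad0\le r\le N-2. \tag{6}
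$$
For $F=1-e_a\in\Sigma$, this integral is the mean of $(-2)^r(1+\cos t)^r(1-\cos t)$, which is nonzero. The integrals are polynomials in $f$ and $\bar f$, so (6) holds on a dense subset of either space.

We show that (6) implies (R1). Suppose that $\sum c_m=0$ and $\sum c_m\mu_m(j)=0$ for all $j$. Then the $\pi$-periodization of
$$
w(z)=\mathbf 1_{[0,L]}(z)\sum_m\bar c_m\beta_m\hat u_m(z,0)
$$
vanishes. Since $L\notin\pi\mathbb Z$, every translate $w(\cdot+r\pi)$ with $r\ne0$ is smooth near $0$. Hence all right derivatives of $w$ vanish at $0$.

By (3), $\partial_z^r\hat u_m(0,0)$ is a polynomial in $\beta_m$ of degree at most $r$. Its coefficient of $\beta_m^r$, found by dropping $\Delta$ from the equation, is $i^r$ times the integral in (6). Thus $\sum\bar c_m\beta_m^r=0$ for $0\le r\le N-1$, and $c=0$.

For (R2), fix $\omega$ and $\delta>0$. Consider the set of $F$ for which some pair $(n,\epsilon)$ makes $\epsilon$, $|n/|n|-\omega|$ and the norm in (R2) smaller than $\delta$. This set is open, so it suffices to prove that it is dense. Let $F^0$ be smooth, let $n$ run through primitive vectors with $n/|n|\to\omega$, and take
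$$
F=F^0+\epsilon(e_n-e_{a-n}),\qquad\epsilon=|n|^{-2s-1}.
$$
Then $F\to F^0$ in $H^s$, and $F\in\Sigma$ if $F^0\in\Sigma$. The quadratic Taylor remainder of the flow is $O(\epsilon^2|n|^{2s})=o(\epsilon)$. Lemma 2.2 with $\Lambda=\{0\}$ gives
$$
u_m=u_m^0+\epsilon S(z)(e_n-e_{a-n})+o(\epsilon)\quad\text{in }C([0,L];\mathcal A).
$$
Insert this into $2\beta_m|u_m|^2$ and keep the frequencies in $\mathbb Zn\setminus\{0\}$. Since $u_m^0$ is smooth, the result is $2\epsilon\operatorname{Re}(\gamma_{m,n}e_n)+o(\epsilon)$, as required. ∎

**Lemma 2.4.** *Let $F$ be rich, and take either sequence in (R2). Fix $j\in\mathbb Z$ and choose $l_q\in\mathbb Z^d$ with $l_q\cdot n_q=j$. The operators $Y_{m,q}=\epsilon_q^{-1}(W_m^{\mathbb Zn_q}-I)$ are uniformly bounded on $L^2$, and:*

*(a) The functions $e_{-l_q-n_q}Y_{m,q}(e_{l_q})$ converge uniformly to $\mu_m(j)$.*

*(b) For $P,Q\in L^2$, we have $\langle Y_{m,q}(e_{l_q}P),e_{l_q+n_q}Q\rangle\to\mu_m(j)\hat P(0)\overline{\hat Q(0)}$.*

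*(c) Let $x\in\mathbb T^d$ and $c\in\mathbb C^N$. If $\sum c_m=0$ and $\sum c_m(W_m^{\mathbb Zn_q}e_k)(x)=0$ for all $k$ and all $q\ge q_0$, then $c=0$.*

*Proof.* Write $n=n_q$. By (5) and (R2),
$$
Y_{m,q}=i\int_0^L\big(\gamma_{m,n}E_n+\bar\gamma_{m,n}E_{-n}\big)dz+o(1)
$$
in operator norm on both $L^2$ and $\mathcal A$. This gives the uniform bound.

Apply the integral to $e_k$. By (4), the coefficient of $e_{k+n}$ is $\mu_m(k\cdot n)$ plus the Fourier integral of a fixed function at frequency $|n-a|^2+|n|^2+2k\cdot n$. The coefficient of $e_{k-n}$ is a sum of two such integrals, at frequencies $2|n|^2-2k\cdot n$ and $2a\cdot n-|a|^2-2k\cdot n$. For $k=l_q$, all three frequencies diverge. This proves (a).

For (b), it suffices to take $P=e_l$ and $Q=e_{l'}$. If $l\ne l'$, the pairing vanishes for large $q$, because $l-l'\notin\mathbb Zn_q$. If $l=l'$, it equals $\mu_m(j+l\cdot n_q)+o(1)$, which tends to zero when $l\ne0$.

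Finally, (c) follows from (a) and (R1). ∎

*Proof of Theorem 2.1.* We prove the surjectivity in (i) for every rich $F$. Suppose that
$$
\operatorname{Re}\sum_m(c_m+b_m\cdot\nabla)\Phi_m'(F)P(x)=0\quad\text{for all }P .
$$
Take $P=\zeta\,\overline{e_{k_\nu}(x)}\,e_{k_\nu+k}$, with $\zeta\in\{1,i\}$ and $k_\nu$ a $\Lambda$-resonant sequence. Dividing by $|k_\nu|$ and using Lemma 2.2, we obtain
$$
\sum_m(b_m\cdot\xi)(W_m^\Lambda e_k)(x)=0\qquad\text{for all }\xi\in\Lambda^\perp .
$$
The choice $\Lambda=\{0\}$ gives $\sum b_m=0$. The choice $\Lambda=\mathbb Zn_q$ and Lemma 2.4(a) then give
$$
\sum_m\mu_m(j)b_m\in\mathbb C\omega_1\cap\mathbb C\omega_2=\{0\}.
$$
By (R1), all $b_m$ vanish. The same test functions, without the division, now give the hypotheses of Lemma 2.4(c). Hence $c=0$.

In (ii), openness follows from $H^s\subset C^1$. For density, let $F$ be rich. By (i) and compactness, there is a finite-dimensional space $\mathcal E$ of trigonometric polynomials on which $P\mapsto(\Phi'_m(F)P(x))_m$ is onto for every $x$. This remains true at a nearby smooth wave $F'$. For the waves $F'+t$, with $t\in\mathcal E$ small, all the maps in the definition of general position are smooth and are submersions in $t$. By the parametric transversality theorem, $F'+t$ is in general position for almost every small $t$. ∎

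## 3 Recovering the wave with Kerr diversity

We now prove uniqueness. Only $F$ is required to be generic; the competing wave $G$ is arbitrary.

**Theorem 3.1.** *Let $N>d/2+1$. For generic $F\in\mathcal O$, every $G\in\mathcal O$ with $\mathcal I(G)=\mathcal I(F)$ has the form $G=e^{i\theta}e_kF$.*

To prove this result, we need a nonlinear counterpart of Lemma 2.2. Let $k_\nu$ be $\Lambda$-resonant and let $g_\nu$ be bounded in $H^s$. We say that $g_\nu$ has *profiles* $[g]_\pm\in L^2$ if
$$
|k_\nu|^s\,\hat g_\nu(\pm k_\nu+l)\to\widehat{[g]_\pm}(l)\qquad\text{for every }l\in\mathbb Z^d .
$$
Profiles exist along a subsequence, by diagonal extraction and Fatou's lemma. A constant sequence has zero profiles, and $[\bar g]_\pm=\overline{[g]_\mp}$.

**Lemma 3.2.** *(a) Let $g_\nu,h_\nu$ be bounded in $H^s$, have profiles, and converge to $g,h$ in $H^{s-1}$. Then $[gh]_\pm=g[h]_\pm+h[g]_\pm$.*

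*(b) Let $F_\nu\in K_R$ have profiles and converge to $F$ in $H^{s-1}$. Then $\Phi_m(F_\nu)$ has profiles $W_m^\Lambda[F]_\pm$, where $W_m^\Lambda$ is computed at $F$.*

*Proof.* Write the Fourier coefficient at $\pm k_\nu+l$ of a product of two or three factors as a convolution. In each term, some frequency has size at least $|k_\nu|/4$. The terms in which a second frequency exceeds $r$ therefore contribute $O(|k_\nu|^{-s}r^{d/2-s})$ in total. In the remaining terms, all frequencies but one are at most $r$. Letting $\nu\to\infty$ and then $r\to\infty$ proves (a).

For (b), drop $m$, and let $u_\nu$ be the solution belonging to $F_\nu$. Put $w_\nu=S^{-1}u_\nu$, so that $w_\nu(0)=F_\nu$ and $w_\nu(L)=\Phi(F_\nu)$. Let $v_\nu$ be the part of $u_\nu$ with frequencies at most $r$. For $k=\pm k_\nu+l$ and large $\nu$, equation (3) and the preceding estimate give
$$
\begin{aligned}
\partial_z\hat w_\nu(k)={}&2i\beta\sum_{|n|\le2r}\widehat{|v_\nu|^2}(n)\,e^{i(z-L)(|k|^2-|k-n|^2)}\hat w_\nu(k-n)-2i\beta\|F_\nu\|^2\hat w_\nu(k)\\
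&+i\beta\sum_{|n|\le2r}\widehat{v_\nu^2}(n)\,e^{i(z-L)(|k|^2+|k-n|^2)}\,\overline{\hat w_\nu(n-k)}+O(|k_\nu|^{-s}r^{d/2-s}).
\end{aligned}
$$
The functions $z\mapsto|k_\nu|^s\hat w_\nu(z,\pm k_\nu+l)$ are bounded and uniformly Lipschitz. Along a subsequence they converge uniformly, for each $l$, to the Fourier coefficients of functions $P_\pm(z)$ that are bounded in $L^2$.

Multiply the displayed equation by $|k_\nu|^s$, integrate in $z$, and let $\nu\to\infty$. The Riemann–Lebesgue lemma removes the second sum and the terms with $n\notin\Lambda$ in the first. Letting $r\to\infty$ shows that $P_\pm$ solves the equation in (5). Hence $P_\pm(z)=W^\Lambda(z)[F]_\pm$, independently of the subsequence. ∎

*Proof of Theorem 3.1.* Call $G$ a *partner* of $F$ if $\mathcal I(G)=\mathcal I(F)$. Objects belonging to $G$ carry a tilde.

**Step 1: generically, partners have the same interference terms.** Let $\mathcal B_R$ be the set of $F\in\mathcal O$ that have a partner $G\in K_R$ with
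$$
\max_{m,m'}\big\|\operatorname{Re}(\overline{U_m}U_{m'})-\operatorname{Re}(\overline{\tilde U_m}\tilde U_{m'})\big\|_\infty\ge1/R. \tag{7}
$$
It is closed in $\mathcal O$, by compactness of $K_R$. Suppose that it has an interior point $F$, which we may take in general position.

Let $k_\nu$ be $\{0\}$-resonant. For a small fixed $\epsilon>0$, the waves $F_\nu=F+\epsilon|k_\nu|^{-s}e_{k_\nu}$ lie in $\mathcal B_R$ and in some $K_{R'}$. Their profiles are $[F]_+=\epsilon$ and $[F]_-=0$. Along a subsequence, the corresponding partners $G_\nu$ have profiles and converge in $H^{s-1}$ to a partner $G$ of $F$ satisfying (7). Applying Lemma 3.2 to $\mathcal I(F_\nu)=\mathcal I(G_\nu)$ gives
$$
\epsilon\,\overline{U_m}=\overline{\tilde U_m}\,[G]_++\tilde U_m\,\overline{[G]_-},\qquad1\le m\le N .
$$
Thus, for almost every $x$, one real-linear map $M_x$ of $\mathbb C$ sends every $\tilde U_m(x)$ to $U_m(x)$.

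By (G1), the numbers $U_1,U_2,U_3$ are pairwise independent over $\mathbb R$ almost everywhere. Hence so are $\tilde U_1,\tilde U_2,\tilde U_3$. The quadratic form $|M_x\zeta|^2-|\zeta|^2$ then vanishes on three distinct lines, so it is zero. Therefore $M_x$ is an isometry almost everywhere, contradicting (7). Each $\mathcal B_R$ is nowhere dense.

**Step 2: partners differ by one common phase function.** Let $F$ be in general position and outside all the sets $\mathcal B_R$, $R\in\mathbb N$. Let $G$ be a partner. For $x\notin Z_{\{1,2,3\}}$, a unique linear isometry of $\mathbb R^2$ sends every $U_m(x)$ to $\tilde U_m(x)$, and it depends continuously on $x$.

By (G1), the closed set $Z_{\{1,2,3\}}$ has zero $(d-1)$-dimensional measure, so its complement is connected and dense. The determinant of the isometry is therefore constant. Consequently
$$
\tilde U_m=h\,U_m^\sharp\quad\text{for all }m,\qquad|h|=1, \tag{8}
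$$
where $\sharp$ is either the identity or complex conjugation. By (G2), $h=\sum\tilde U_m\overline{U_m^\sharp}/\sum|U_m|^2$ belongs to $H^s$, and (8) holds everywhere.

**Step 3: generically, $h$ is a single Fourier mode.** Fix $\sharp$. Let $\mathcal B_R^\sharp$ be the set of $F\in\mathcal O$ for which (8) holds with some $G\in K_R$ and some $h$ satisfying
$$
\|h\|_{H^s}\le R,\qquad\sup_k|\hat h(k)|\le1-1/R. \tag{9}
$$
This set is closed in $\mathcal O$. Suppose that it has an interior point $F$, which we may take rich and in general position. Let $n_q$ be a sequence from (R2).

Enumerate all pairs in $\mathbb N\times\mathbb Z^d$ as $(q_\alpha,b_\alpha)$, $\alpha\ge1$. For each $\alpha$ choose a $\mathbb Zn_{q_\alpha}$-resonant sequence $(k_{\alpha\nu})_\nu$. We may arrange that
$$
|k_{1\nu}|\ge\nu+\max_{\alpha\le\nu}|b_\alpha|,\qquad|k_{\alpha+1,\nu}|\ge2|k_{\alpha\nu}|.
$$
For a small fixed $\epsilon>0$, the waves
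$$
F_\nu=F+\epsilon\sum_{\alpha\le\nu}2^{-\alpha}|k_{\alpha\nu}|^{-s}e_{k_{\alpha\nu}+b_\alpha}
$$
lie in $\mathcal B_R^\sharp$ and in some $K_{R'}$, and they converge to $F$ in $H^{s-1}$. Along the $\alpha$-th sequence, their profiles are $[F]_+=\epsilon2^{-\alpha}e_{b_\alpha}$ and $[F]_-=0$.

Pass to a subsequence along which the corresponding $G_\nu,h_\nu$ converge in $H^{s-1}$ and have profiles for every $\alpha$. The limits $G,h$ satisfy (8) and (9). Fix $\alpha$, put $q=q_\alpha$, and omit the superscript $\mathbb Zn_q$. Lemma 3.2 gives
$$
\tilde W_m[G]_\pm=h\,[U_m^\sharp]_\pm+U_m^\sharp[h]_\pm,\qquad[U_m]_+=W_m[F]_+,\qquad[U_m]_-=0. \tag{10}
$$
For one of the two signs, say $\sigma$, we have $[U_m^\sharp]_\sigma=0$ for all $m$. Then $\|[G]_\sigma\|\le\|U_1\|_\infty\|[h]_\sigma\|$, and
$$
\|(U_m-U_1)[h]_\sigma\|\le\|\tilde W_m-\tilde W_1\|\,\|U_1\|_\infty\,\|[h]_\sigma\|.
$$
As $q\to\infty$, we have $\tilde V_m^{\mathbb Zn_q}\to0$ in $C([0,L];\mathcal A)$, so $\|\tilde W_m-I\|\to0$. By (G2), $[h]_\sigma=0$ for all $q$ beyond a threshold that does not depend on $b_\alpha$. The identity $|h_\nu|^2=1$ gives $\bar h[h]_++h\overline{[h]_-}=0$, so both profiles of $h_\nu$ vanish.

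Put $g=h^\sharp$, and let $\tilde W_m^\sharp$ be the operator $P\mapsto(\tilde W_mP^\sharp)^\sharp$. Equation (10) for the other sign now says that $(\tilde W_m^\sharp)^{-1}gW_me_{b_\alpha}$ is independent of $m$. Since $b_\alpha$ is arbitrary,
$$
g\,W_2W_1^{-1}\,\bar g=\tilde W_2^\sharp(\tilde W_1^\sharp)^{-1}\qquad\text{for all large }q .
$$
The right side couples only frequencies that differ by a multiple of $n_q$.

By (R1), there is $j$ with $\mu_1(j)\ne\mu_2(j)$. Take $l_q$ as in Lemma 2.4, and fix $l\ne l'$. For large $q$,
$$
\big\langle\epsilon_q^{-1}(W_2W_1^{-1}-I)(e_{l_q}\bar ge_l),\ e_{l_q+n_q}\bar ge_{l'}\big\rangle=0 .
$$
The operator in this formula is $Y_{2,q}-Y_{1,q}+o(1)$. Lemma 2.4(b) gives
$$
(\mu_2(j)-\mu_1(j))\,\overline{\hat g(l)}\,\hat g(l')=0 .
$$
Thus the unimodular function $h$ has only one nonzero Fourier coefficient, contradicting (9). Each $\mathcal B_R^\sharp$ is nowhere dense.

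**Step 4: generically, conjugation does not occur.** We have shown that for generic $F$, every partner satisfies (8) with $h=e^{i\theta}e_k$. After multiplying $G$ by $\bar h$, we may assume that $h=1$. If $\sharp$ is the identity, then $G=F$ by injectivity of $\Phi_1$.

Otherwise $\tilde u_m(L)=\overline{u_m(L)}$. Then $z\mapsto\overline{\tilde u_m(2L-z)}$ continues $u_m$ to $[0,2L]$, and $u_m(2L)=\overline{e^{-iL\Delta}G}$ is independent of $m$. Apply Theorem 2.1(ii) and (G2) with the length $2L\notin\pi\mathbb Z$. They show that such incident waves form a nowhere dense subset of the open set of waves that exist up to $2L$. Removing this set completes the proof. ∎

## 4 Recovering the wave stably with $d+2$ media

**Theorem 4.1.** *Let $N\ge d+2$. For generic $F_0\in\mathcal O$ and every $R>0$, there are an $H^s$-neighborhood $\mathcal U$ of $F_0$ and a constant $C$ such that*
$$
\rho(F,G)\le C\,\|\mathcal I(F)-\mathcal I(G)\|\qquad\text{for all }F\in\mathcal U,\ G\in K_R .
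$$

The proof is an induction over rational subtori. For a lattice $\Lambda$, let $T_\Lambda\subset\mathbb T^d$ be the image of its real span. A *flat* is a translate $T=y+T_\Lambda$. By (4),
$$
(E_n(z)P)(x)=e^{i(z-L)|n|^2}e_n(x)P(x+2(z-L)n).
$$
Hence (5) also defines a unitary operator $W_m^\Lambda$ on $L^2(T)$, compatible with restriction of continuous functions to $T$. Define real-linear operators $D^T:L^2(T;\mathbb C)\to L^2(T;\mathbb R^N)$ by
$$
D^TP=\big(2\operatorname{Re}(\overline{U_m}\,W_m^\Lambda P)\big)_m\quad\text{if }T\ne\mathbb T^d,\qquad D^{\mathbb T^d}=\mathcal I'(F).
$$
After a translation, $D^{y+T_\Lambda}$ is the operator $D^{T_\Lambda}$ belonging to the wave $F(\cdot+y)$. In particular, it is norm-continuous in $(F,y)$.

Suppose that $\Lambda'\subsetneq\Lambda$, that $k_\nu\perp\Lambda'$, and that $|k_\nu\cdot n|\to\infty$ for $n\in\Lambda\setminus\Lambda'$. The averaging principle in the proof of Lemma 2.2 gives
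$$
e_{\mp k_\nu}W_m^\Lambda e_{\pm k_\nu}\to W_m^{\Lambda'}\quad\text{strongly on }L^2(T). \tag{11}
$$

We call an operator *semi-Fredholm* if it has closed range and finite-dimensional kernel. This property is open in operator norm, and the dimension of the kernel is upper semicontinuous among such operators.

**Lemma 4.2.** *Let $T$ be a flat of positive dimension. If $D^{T'}$ is bounded below for every flat $T'\subsetneq T$, then $D^T$ is semi-Fredholm.*

*Proof.* Let $\Lambda$ be the lattice of $T$, and write $D=D^T$. For a lattice $\Lambda'\subsetneq\Lambda$, define $D_{\Lambda'}P=(2\operatorname{Re}(\overline{U_m}W_m^{\Lambda'}P))_m$ on $L^2(T)$. It acts as $D^{T'}$ on each translate $T'\subset T$ of $T_{\Lambda'}$. These translates form a compact family, so $D_{\Lambda'}$ is bounded below.

The bound is uniform in $\Lambda'$. Indeed, any sequence $\Lambda'_\nu$ has a subsequence whose indicator functions converge pointwise to that of a lattice $\Lambda'_\infty$. Being finitely generated, $\Lambda'_\infty$ is eventually contained in $\Lambda'_\nu$, so it is different from $\Lambda$. By dominated convergence in (5), $D_{\Lambda'_\nu}\to D_{\Lambda'_\infty}$ in norm. Let $c>0$ be a common lower bound.

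Let $\tau_y$ denote translation by $y\in T_\Lambda$. Since $\|[D,\tau_y]\|\to0$ as $y\to0$, there is a real trigonometric polynomial $\phi$ on $T_\Lambda$ with
$$
\int\phi^2\,dy=1,\qquad\int\phi(y)^2\|[D,\tau_y]\|^2dy\le c^2/16 .
$$
Let $\chi$ run through the real orthonormal basis of sines and cosines on $T_\Lambda$. Define the finite-rank operators $J_\chi=\int\phi(y)\chi(y)\tau_y\,dy$. Parseval's identity in $y$ gives
$$
\sum_\chi\|J_\chi P\|^2=\|P\|^2,\qquad\sum_\chi\|[D,J_\chi]P\|^2\le\frac{c^2}{16}\|P\|^2. \tag{12}
$$

We claim that $\|DJ_\chi P\|\ge\frac c2\|J_\chi P\|$ for all $P$, except for finitely many $\chi$. Otherwise, take infinitely many exceptional $\chi$ whose frequencies $k_\nu\in\mathbb Z^d$ define distinct characters of $T_\Lambda$. Along a subsequence, each $k_\nu\cdot n$ with $n\in\Lambda$ is either eventually constant or tends to infinity in modulus. The $n$ of the first kind form a lattice $\Lambda'\subsetneq\Lambda$. After discarding finitely many terms and subtracting a fixed vector from $k_\nu$, we have $k_\nu\perp\Lambda'$.

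The range of the $\nu$-th operator $J_\chi$ then consists of functions
$$
Q=\cos(k_\nu\cdot x)Q_1+\sin(k_\nu\cdot x)Q_2,
$$
with $Q_1,Q_2$ in a fixed finite-dimensional space of trigonometric polynomials. By (11), or by Lemma 2.2 if $T=\mathbb T^d$,
$$
DQ=\cos(k_\nu\cdot x)D_{\Lambda'}Q_1+\sin(k_\nu\cdot x)D_{\Lambda'}Q_2+o(\|Q_1\|+\|Q_2\|).
$$
Since $e_{2k_\nu}\rightharpoonup0$ on $T$, this gives $\|DQ\|\ge(c-o(1))\|Q\|$, a contradiction. The claim follows.

If $J_\chi P=0$ for the finitely many exceptional $\chi$, then (12) and the triangle inequality give $\|DP\|\ge(\frac c2-\frac c4)\|P\|$. Thus $D$ is bounded below on a subspace of finite codimension. ∎

We also need to remove the kernels on proper flats.

**Lemma 4.3.** *Let $N\ge d+2$. For each lattice $\Lambda\ne\mathbb Z^d$, the set $\mathcal S_\Lambda$ of waves for which $D^{y+T_\Lambda}$ is bounded below for every $y$ is open and dense in $\mathcal O$.*

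*Proof.* Openness follows from continuity and compactness in $y$. For density we use induction on the rank of $\Lambda$. If $\Lambda=\{0\}$, the condition says that $U_1(y),\dots,U_N(y)$ span $\mathbb C$ over $\mathbb R$ at every point. This holds in general position, by (G1).

Let $\Lambda\ne\{0\}$. By the induction hypothesis, it suffices to approximate a wave $F$ that is rich, in general position, and in every $\mathcal S_{\Lambda'}$ of smaller rank. By Lemma 4.2, all its operators $D^{y+T_\Lambda}$ are semi-Fredholm.

Let $T=y+T_\Lambda$, and suppose that $D^TP=0$ with $P\ne0$. Put $P_m=W_m^\Lambda P$. The derivative of $D^TP$ with respect to $F$ in the direction $\dot F$ is
$$
B\dot F=\Big(2\operatorname{Re}\big(\overline{P_m}\,\Phi_m'(F)\dot F\big)+2\operatorname{Re}\big(\overline{U_m}\,\dot W_m^\Lambda P\big)\Big)_m .
$$

**Step 1: $B$ has infinite rank modulo the range of $D^T$.** By (G1), the numbers $U_2,\dots,U_N$ span $\mathbb C$ outside a finite set. Near a point of the essential support of $P_1$ outside that set, express $U_1$ through two of them, and multiply the relation by a cutoff. This gives a continuous function $c:T\to\mathbb R^N$ with
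$$
\sum_mc_mU_m=0,\qquad c_1P_1\ne0\ \text{ in }L^2(T).
$$
Choose $q_0$ so that $n_q\notin\Lambda\cup\Lambda^\perp$ for $q\ge q_0$. Apply Lemma 2.4(c) pointwise to the vector $(c_m\overline{P_m})_m$. As there are only countably many choices, we find $k\in\mathbb Z^d$ and a lattice $\Gamma$, equal to $\{0\}$ or to $\mathbb Zn_q$ with $q\ge q_0$, such that
$$
H=\sum_mc_m\overline{P_m}\,W_m^\Gamma e_k\ne0\quad\text{in }L^2(T).
$$

Let $k_\nu$ be $\Gamma$-resonant. Since $\Gamma\cap\Lambda=\{0\}$, we have $|k_\nu\cdot n|\to\infty$ for all nonzero $n\in\Lambda$. Since $\Lambda^\perp$ contains an integer vector outside $\Gamma$, we also have $\operatorname{dist}(k_\nu,\Lambda)\to\infty$.

Take $\dot F_\nu=e_{k_\nu+k}$, and let $p_\nu$ be the resulting variation of $u_m$. The variation of $V_m^\Lambda$ is the part of $4\beta_m\operatorname{Re}(\bar u_mp_\nu)$ with frequencies in $\Lambda\setminus\{0\}$. By Lemma 2.2, its $\mathcal A$-norm is at most
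$$
4|\beta_m|\sum_l\big|\widehat{W_m^\Gamma(z)e_k}(l)\big|\sum_{n\in\Lambda}|\hat u_m(z,k_\nu+l-n)|+o(1).
$$
This is bounded and tends to zero for each $z$. Hence $\dot W_m^\Lambda\to0$ in norm. With $\psi_\nu=c\operatorname{Re}(e_{k_\nu}H)$, Lemma 2.2 now gives
$$
\langle B\dot F_\nu,\psi_\nu\rangle=2\int_T\big(\operatorname{Re}(e_{k_\nu}H)\big)^2+o(1)\to\|H\|_{L^2(T)}^2>0. \tag{13}
$$

On the other hand, $\psi_\nu\rightharpoonup0$. By (11) with $\Lambda'=\{0\}$ and by unitarity,
$$
(D^T)^*\psi_\nu=2\sum_m(W_m^\Lambda)^*\big(c_mU_m\operatorname{Re}(e_{k_\nu}H)\big)=2\Big(\sum_mc_mU_m\Big)\operatorname{Re}(e_{k_\nu}H)+o(1)\to0 .
$$
Suppose that $B$ had finite rank modulo the closed range of $D^T$. Then the bounded sequence $B\dot F_\nu$ could be written as $D^TQ_\nu+\eta_\nu$, with $Q_\nu$ bounded and $\eta_\nu$ bounded in a finite-dimensional space. The pairing in (13) would tend to zero. This contradiction completes Step 1.

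**Step 2: perturbing the wave.** For a finite-dimensional real subspace $\mathcal E\subset H^s$, define
$$
\Psi(t,y,P)=D^{T_\Lambda}P\quad\text{computed for the wave }(F+t)(\cdot+y),
$$
where $t\in\mathcal E$ is small, $y\in\mathbb T^d$ and $P\in L^2(T_\Lambda)$. The wave is a $C^1$ function of $(t,y)$ with values in $H^{s-1}$, so $\Psi$ is $C^1$.

By the semi-Fredholm property, the set
$$
\mathcal Z=\{(0,y,P):\Psi(0,y,P)=0,\ \|P\|=1\}
$$
is compact. For the same reason, every sequence of zeros of $\Psi$ with $\|P\|=1$ and $t\to0$ accumulates on $\mathcal Z$.

At a point of $\mathcal Z$, Step 1 lets us choose $\mathcal E$ so that $B|_{\mathcal E}$ has rank greater than $d+\dim\ker D^T$ modulo the range of $D^T$. The full derivative $\Psi'$ at that point is then semi-Fredholm, with
$$
\dim\ker\Psi'<\dim\mathcal E .
$$
This inequality persists at nearby points and when $\mathcal E$ is enlarged. By compactness, one space $\mathcal E$ works on all of $\mathcal Z$.

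Near a point of $\mathcal Z$, compose $\Psi$ with the orthogonal projection onto the range of $\Psi'$ at that point. The implicit function theorem shows that the nearby zeros of $\Psi$ lie in a $C^1$ manifold of dimension less than $\dim\mathcal E$. The projection of such a manifold to $\mathcal E$ has measure zero, and finitely many of them suffice.

Hence, for almost every small $t$, all the operators $D^{y+T_\Lambda}$ of $F+t$ are injective. They are still semi-Fredholm, so they are bounded below. ∎

*Proof of Theorem 4.1.* By Lemmas 4.2 and 4.3, the open set $\mathcal S$ on which $D=\mathcal I'(F)$ is semi-Fredholm on $L^2$ is dense in $\mathcal O$.

We first transfer this property to $H^s$. For $F\in\mathcal S$, the estimate
$$
\|P\|_{H^r}\le C\big(\|DP\|_{H^r}+\|P\|_{H^{r-1}}\big) \tag{14}
$$
holds with $r=0$. For $0\le r\le s-1$, the commutator $[\tau_y,D]=(\mathcal I'(\tau_yF)-\mathcal I'(F))\tau_y$ has norm $O(|y|)$ on $H^r$. Applying (14) to difference quotients therefore raises $r$ by one, and shows that kernel elements in $H^r$ belong to $H^{r+1}$. Thus $D$ is semi-Fredholm on $H^s$, with the same kernel as on $L^2$.

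Next we identify the kernel. In any nonempty open subset of $\mathcal S$, the dimension of the kernel attains its minimum $r_0$ on a nonempty open set. Choose $F\ne0$ in that set for which Theorem 3.1 holds. Let $\Pi$ be the orthogonal projection in $H^s$ onto the range of $\mathcal I'(F)$.

Near $F$, the map $\Pi\mathcal I$ is a submersion with $r_0$-dimensional fibers. The tangent spaces $\ker\Pi\mathcal I'$ contain $\ker\mathcal I'$, and the dimensions agree, so the two are equal. Hence $\mathcal I$ is locally constant on the fiber through $F$. By Theorem 3.1, this piece of the fiber lies in a countable union of circles. It follows that $r_0=1$ and $\ker\mathcal I'(F)=i\mathbb RF$.

Consequently, on an open dense set of waves $F_0\ne0$, there is $c=c(F_0)>0$ with
$$
\|\mathcal I'(F_0)P\|\ge c\operatorname{dist}(P,i\mathbb RF_0)\qquad\text{for all }P\in L^2. \tag{15}
$$
Take such an $F_0$ for which Theorem 3.1 also holds. If the conclusion failed, there would be $F_\nu\to F_0$ in $H^s$ and $G_\nu\in K_R$ with
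$$
\rho(F_\nu,G_\nu)>\nu\,\|\mathcal I(F_\nu)-\mathcal I(G_\nu)\|. \tag{16}
$$
The left side is bounded, so a subsequence of $G_\nu$ converges in $H^{s-1}$ to a partner of $F_0$. By Theorem 3.1, after applying one fixed tilt and suitable constant phases, we may assume that $G_\nu\to F_0$ in $H^{s-1}$ and $\langle F_\nu,G_\nu\rangle>0$.

The difference $P_\nu=F_\nu-G_\nu$ is then orthogonal to $iF_\nu$ in the real inner product. Hence $\operatorname{dist}(P_\nu,i\mathbb RF_0)=(1-o(1))\|P_\nu\|$. Since $\mathcal I'$ is continuous from $H^{s-1}$ to the bounded operators on $L^2$, (15) gives
$$
\|\mathcal I(F_\nu)-\mathcal I(G_\nu)\|=\Big\|\int_0^1\mathcal I'(G_\nu+tP_\nu)P_\nu\,dt\Big\|\ge(c-o(1))\|P_\nu\| .
$$
This contradicts (16). ∎

**Remark 4.4.** For fixed $R$, the union of the neighborhoods $\mathcal U$ is open and dense. The estimate therefore holds at a dense set of trigonometric polynomials, and does not rely on roughness of the wave. It says that the least-squares functional of [5], for these media and one plane, is bounded below on $K_R$ by a positive multiple of $\rho(F,\cdot)^2$.

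## 5 Concluding remarks

Changing the strength of a homogeneous Kerr nonlinearity makes single-plane phase retrieval well posed at generic waves. Any $d+2$ distinct strengths suffice, and no smaller number does. Finitely many homogeneous linear measurements cannot achieve this at any wave. This gives a precise meaning to the robustness of nonlinear phase retrieval reported in experiments.

Some exceptional waves must be excluded from Theorem 4.1, as the proof of Proposition A.1 shows. Our constants come from compactness and are not explicit. The argument does not cover $d=1$, where there are no nonzero proper lattices, or the lengths $L\in\frac\pi2\mathbb Z$. We also do not know the least number of media that gives generic uniqueness alone.

## Appendix A. Examples of instability

Call $F$ *unstable* if there is no constant $C$ for which (2) holds for all $G$ in some $H^s$-neighborhood of $F$. For $F\ne0$ we have $\sup_{k\ne0}|\langle e_kF,F\rangle|<\|F\|^2$, and hence
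$$
\lim_{t\downarrow0}t^{-1}\rho(F,F+tP)=\operatorname{dist}(P,i\mathbb RF).
$$
Thus $F$ is unstable if the ratio $\|\mathcal I'(F)P\|/\operatorname{dist}(P,i\mathbb RF)$ can be made arbitrarily small with $P\in H^s$.

### A.1 Instability with fewer than $d+2$ media

**Proposition A.1.** *If $N\le d+1$, then $\mathcal O$ contains a nonempty open set of unstable waves.*

*Proof.* First let $N$ be arbitrary, and put $\Theta=\Theta_{\{1,\dots,N\}}$. Suppose that $F\ne0$ and $\Theta(x_0,\theta)=0$. Take $P_\nu=\sqrt2\,e^{i\theta}\chi\cos(k_\nu\cdot x)$, where $\chi$ is real and smooth, $\|\chi\|=1$, and $k_\nu$ is $\{0\}$-resonant. Then $\operatorname{dist}(P_\nu,i\mathbb RF)\to1$. By Lemma 2.2,
$$
\|\mathcal I'(F)P_\nu\|\to2\|\chi\,\Theta(\cdot,\theta)\| .
$$
The limit is arbitrarily small when $\chi$ concentrates at $x_0$, so $F$ is unstable.

The symmetries of $\Phi_m$ show that it preserves $\Sigma$. Hence $U_m(0)=0$ for all $m$ whenever $F\in\mathcal O\cap\Sigma$. All nonzero waves of this kind are therefore unstable, for every $N$.

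Now let $N\le d+1$, and take a nonzero $F\in\mathcal O\cap\Sigma$ as in Theorem 2.1(i). By the submersion theorem, the values $(U_m(0),\nabla U_m(0))_m$ of nearby waves fill a neighborhood of those of $F$. Matrices of full rank are dense, so we can choose a nearby wave with $U_m(0)=ir_m$, $r_m\in\mathbb R$, for which the $N\times(d+1)$ matrix with rows $(\operatorname{Re}\nabla U_m(0),r_m)$ has rank $N$.

For this wave, $\Theta(0,0)=0$, and that matrix is the derivative of $\Theta$ at $(0,0)$. A zero with surjective derivative persists under small $C^1$ perturbations. Every wave in an $H^s$-neighborhood is therefore unstable. ∎

### A.2 Instability with homogeneous linear media

For the model $i\partial_zu+\kappa\Delta u=0$ with constant $\kappa$, the image at the plane $z$ is $|e^{it\Delta}f|^2$ with $t=\kappa z$.

**Proposition A.2.** *Let $t_1,\dots,t_N\in\mathbb R$, and replace the data by $(|e^{it_m\Delta}f|^2)_{m=1}^N$. Then every wave in $H^s$ is unstable.*

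*Proof.* The case $f=0$ follows from the quadratic homogeneity of the data. Let $f\ne0$. We use a classical consequence of Weyl's equidistribution theorem [16]: finitely many real polynomials without constant term tend simultaneously to $0$ modulo $2\pi$ along some sequence of integers $r_\nu\to\infty$. Apply this to the polynomials $t_mr^2$ and $2t_mr$, and put $k_\nu=(r_\nu,0,\dots,0)$.

Since
$$
e^{it\Delta}(e_{\pm k}f)=e^{-it|k|^2}e_{\pm k}\,(e^{it\Delta}f)(\cdot\mp2tk),
$$
the perturbations $p_\nu=i\cos(k_\nu\cdot x)f$ satisfy
$$
e^{it_m\Delta}p_\nu=i\cos(k_\nu\cdot x)\,e^{it_m\Delta}f+o(1)\quad\text{in }L^2 .
$$
The derivative of the $m$-th image in this direction is $2\operatorname{Re}(\overline{e^{it_m\Delta}f}\,e^{it_m\Delta}p_\nu)$, which tends to zero in $L^2$. Meanwhile, $\operatorname{dist}(p_\nu,i\mathbb Rf)\to\|f\|/\sqrt2$. ∎
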